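\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_\gamma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\title{Accelerating Gap Function Methods for Constrained Bilevel Optimization: Convex Rates for Tame or Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly regularized gap function of Yao, Yin, Zeng and Zhang turns a bilevel problem with a convex, constrained lower level into a smooth penalized problem. Their algorithm has stationarity rate $O(K^{-(1-2\rho)/2})$ and, if the penalized values stay bounded, feasibility rate $O(K^{-\rho})$. Making both errors at most $\epsilon$ thus takes $O(\epsilon^{-4})$ iterations. We give a randomized, Hessian-free momentum method with rates $\tO(K^{-(2-\rho)})$ and $\tO(K^{-\rho})$ for the same two measures, and hence complexity $\tO(\epsilon^{-1})$, whenever the data are definable in an o-minimal structure. For arbitrary $C^\infty$ functions on semialgebraic sets, the complexity is $\epsilon^{-1-o(1)}$. The constants depend on the instance, but the exponents do not. With neither property, the same method needs $\tO(\epsilon^{-3})$ oracle calls. One lower-level solve replaces the boundedness hypothesis. The proof shows that, after a small random tilt, most level sets carry a Lipschitz ascent field, and that momentum exploits this field without computing it. The results extend to minimax lower-level problems.
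\end{abstract}

\section{Introduction}

In bilevel optimization (BiO), an upper-level (UL) objective is minimized over the solutions of a lower-level (LL) problem. In applications such as hyperparameter selection, the LL problem has constraints that involve the variables of both levels. We study
\begin{equation}\label{bio}
\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad y\in\mathop{\rm argmin}_{y'\in Y}\{f(x,y'):g(x,y')\le0\},
\end{equation}
where $X\subset\R^n$ and $Y\subset\R^m$ are compact and convex, $g$ has $p$ components, and $f,g$ are convex in $y$.

Yao, Yin, Zeng and Zhang \cite{YYZZ} encode LL optimality by a smooth gap function $\G\ge0$. Their algorithm, BiC-GAFFA, takes inexact projected gradient steps on $\psi_c=F+c\,\G$. Let $R_c$ be the stationarity residual of $\psi_c$. For $c_k=c_0(k+1)^\rho$ with $\rho\in[0,1/2)$, their main result \cite[Theorem 4.5]{YYZZ} is
\begin{equation}\label{old}
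\min_{k\le K}R_{c_k}(w^{k+1})=O(K^{-(1-2\rho)/2}),\qquad \G(w^K)=O(K^{-\rho}).
\end{equation}
The second bound assumes that $\psi_{c_k}(w^k)$ stays bounded. The two rates balance at $K^{-1/4}$.

Later work obtains complexity $\tO(\epsilon^{-4})$ for lifted KKT points of \eqref{bio} \cite{SHWL}. Without coupled constraints, it obtains $\tO(\epsilon^{-3})$ for KKT points of a fixed relaxation, under a constraint qualification \cite{AIT}. If $\psi_c$ were convex, acceleration would reach $R_c\le\epsilon$ in $\tO(\sqrt{c/\epsilon})$ steps \cite{Nes}, which is $\tO(\epsilon^{-1})$ for $c=1/\epsilon$. But $\psi_c$ is generally nonconvex, even for quadratic data. This leads to our question: \emph{Can a Hessian-free method attain the convex rate on the nonconvex penalized problem?}

We show that it can when the data are tame or infinitely differentiable. Our contributions follow; Appendix \ref{related} discusses further related work.

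\begin{itemize}
\item \textbf{Accelerated rates.} For tame data we raise the stationarity exponent in \eqref{old} from $\frac12-\rho$ to $2-\rho$, up to logarithms. For $C^\infty$ data the loss is subpolynomial. We assume no strong convexity, no prescribed error bound and nothing about the iterates. See Table \ref{tab}.
\item \textbf{A geometric reason for acceleration.} We prove a quantitative Sard-type theorem that produces Lipschitz ascent fields (Proposition \ref{sard}), and show that these fields can replace convexity in the analysis of momentum.
\item \textbf{A separation and an extension.} The balanced exponent of BiC-GAFFA is at most $1/2$ over polynomial instances, while ours is $1$. Our bounds also cover minimax LL problems, whose analysis is left open in \cite{YYZZ}.
\end{itemize}

\begin{table}[h]
\centering
\caption{Oracle calls needed for $R_c\le\epsilon$ and $\G=O(\epsilon)$ with $c\asymp1/\epsilon$. All rows use Assumption \ref{basic}. The last two bounds are in expectation.}\label{tab}
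\begin{tabular}{lll}
\toprule
Method & Further hypotheses & Calls\\
\midrule
BiC-GAFFA \cite{YYZZ} & $\psi_{c_k}(w^k)$ is bounded & $O(\epsilon^{-4})$\\
Algorithm \ref{alg} & an LL multiplier at one point $x^0$ & $\tO(\epsilon^{-3})$\\
Algorithm \ref{alg} & the same, and smooth data & $\epsilon^{-1-o(1)}$\\
Algorithm \ref{alg} & the same, and tame data & $\tO(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Regularized gap function and envelope reformulation}\label{sec2}

Let $\LL(x,y,z)=f(x,y)+z^{\rm T}g(x,y)$ and fix $\gamma_1,\gamma_2,r>0$. Write $w=(x,y,z)$ and $W=X\times Y\times[0,r]^p\subset\R^N$. For $\xi=(\theta,\lambda)$, set
\[
Q(w,\xi)=\LL(x,y,\lambda)-\frac{\|\lambda-z\|^2}{2\gamma_2}-\LL(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1}.
\]
The gap function of \cite{YYZZ} is $\G(w)=\max\{Q(w,\xi):\xi\in Y\times\R^p_+\}$. It is nonnegative, and it vanishes exactly when $y$ solves the LL problem with multiplier $z$. It is continuously differentiable, with $\nabla\G(w)=\nabla_wQ(w,\xi^*(w))$ at the unique maximizer $\xi^*(w)$ \cite[Lemmas 2.1 and 2.2]{YYZZ}. We use the same penalized objective and residual as that paper:
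\[
\psi_c=F+c\,\G,\qquad R_c(w)={\rm dist}\big(0,\nabla\psi_c(w)+\mathcal N_W(w)\big).
\]

The maximizing $\lambda$ is $[z+\gamma_2g(x,y)]_+$. We may therefore restrict $\xi$ to $\Xi=Y\times[0,\bar r]^p$, where $\bar r\ge r+\gamma_2\max_{X\times Y}\|g\|_\infty$. The function $Q$ is $\mu$-strongly concave in $\xi$, with $\mu=\min\{1/\gamma_1,1/\gamma_2\}$.

Let $L\ge\max\{1,\mu\}$ bound the sum of the Lipschitz constants of $\nabla F$ and $\nabla Q$ on $W\times\Xi$; these are finite under Assumption \ref{basic} below. For $c\ge1$ and $\underline F=\min_{X\times Y}F$, put
\[
P=\frac{F-\underline F}{c}+Q,\qquad \phi_c=\max_{\xi\in\Xi}P(\cdot,\xi)=\frac{\psi_c-\underline F}{c}.
\]
We remove the remaining constraints by passing to a scaled Moreau envelope:
\begin{equation}\label{env}
\varphi(u)=\frac1{4L}\min_{w\in W}\max_{\xi\in\Xi}\Pi_u(w,\xi),\qquad \Pi_u(w,\xi)=P(w,\xi)+2L\|w-u\|^2 .
\end{equation}

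\begin{lemma}\label{envlem}
In \eqref{env}, let $P$ be any $C^1$ function that is strongly concave in $\xi$ and such that $P(\cdot,\xi)+L\|\cdot\|^2$ is convex for each $\xi$. Then $\Pi_u$ has a unique saddle point $(w_u,\xi_u)$, and $\nabla\varphi(u)=u-w_u$ is $1$-Lipschitz on $\R^N$.
\end{lemma}

The proof is in Appendix \ref{pf23}.

\section{Gap function-based momentum algorithm}\label{sec3}

An \emph{oracle call} evaluates $F$, $Q$ and their gradients at one point and projects once onto $W\times\Xi$. It costs about as much as one iteration of BiC-GAFFA. In particular, it involves no projection onto $\{g\le0\}$.

To evaluate $\varphi$, let $\mathcal T_u=(\nabla_w\Pi_u,-\nabla_\xi\Pi_u)$ and iterate
\begin{equation}\label{inner}
(w,\xi)\leftarrow{\rm Proj}_{W\times\Xi}\big((w,\xi)-\beta\,\mathcal T_u(w,\xi)\big),\qquad\beta=\frac{\mu}{25L^2},
\end{equation}
always from the same starting point. Denote the final iterate by $(\hat w(u),\hat\xi(u))$, and set $\hat\varphi(u)=\Pi_u(\hat w(u),\hat\xi(u))/(4L)$.

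\begin{lemma}\label{oracle}
Under Assumption \ref{basic}, there is $C_0$ with the following property. For all $c\ge1$, $u\in\R^N$ and $\zeta\in(0,1)$, after $\lceil C_0\log((2+\|u\|)/\zeta)\rceil$ steps of \eqref{inner},
\begin{gather}
|\hat\varphi(u)-\varphi(u)|\le\zeta/2,\qquad \|u-\hat w(u)-\nabla\varphi(u)\|\le\zeta/2,\label{or1}\\
R_c(\hat w(u))\le4Lc\,(\|u-\hat w(u)\|+\zeta),\qquad \phi_c(\hat w(u))\le4L(\varphi(u)+\zeta).\label{or2}
\end{gather}
\end{lemma}

The proof is in Appendix \ref{pf23}.

\subsection{The proposed algorithm}

For a \emph{tilt} $a\in\R^N$, write $\varphi_a=\varphi+\ip a\cdot$ and $\hat\varphi_a=\hat\varphi+\ip a\cdot$. Given a target $\epsilon\in(0,1]$, set
\begin{equation}\label{par}
\eta=\frac{\epsilon}{12Lc}\le\frac1{12},\qquad \zeta=\eta^4,\qquad T=\lceil\eta^{-1/2}\rceil,\qquad \mathcal C=(-N^{-1/2},N^{-1/2})^N .
\end{equation}

The method keeps a position $u$ and a velocity $v$. It chooses the point at which it takes a gradient by bisection. Let $h(\tau)=\hat\varphi_a(u+\tau v)-\hat\varphi_a(u)$ and $\sigma=\min\{0,h(1)\}$. The interval $[\tau,\tau']=[0,1]$ satisfies
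\begin{equation}\label{inv}
h(\tau)\le\sigma\tau,\qquad h(\tau')\ge\sigma\tau'.
\end{equation}
Halve the interval $\lceil\log_2(1/\eta)\rceil$ times, each time keeping a half that satisfies \eqref{inv}. Define ${\rm Search}(u,v)=u+\tau v$, where $\tau$ is the final left endpoint.

\begin{algorithm}[h]
\caption{Momentum method for the penalized gap function}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $w^0\in W$, $c\ge1$, $\epsilon\in(0,1]$, and the parameters \eqref{par}.
\FOR{trial $j=0,1,2,\dots$}
\STATE draw $a$ uniformly from $\eta\,\mathcal C$, and set $u=w^0$;
\FOR{epoch $1,\dots,2^j$}
\STATE set $u_0=u$ and $v_0=0$;
\FOR{$k=0,\dots,T-1$}
\STATE set $\bar u_k={\rm Search}(u_k,v_k)$ and $d_k=\bar u_k-\hat w(\bar u_k)+a$;
\STATE \textbf{if} $\|d_k\|\le\eta$, \textbf{stop} and return $\hat w(\bar u_k)$;
\STATE set $v_{k+1}=v_k-d_k$;
\STATE let $u_{k+1}$ be whichever of $\bar u_k-d_k$ and $u_k+v_k$ has the smaller value of $\hat\varphi_a$;
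\ENDFOR
\STATE set $u=u_T$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} stores a constant number of vectors. It uses only differences of values, so $\underline F$ need not be known. It also uses none of the geometric quantities in the analysis below.

\section{Non-asymptotic convergence analysis}\label{sec4}

The results of this section are proved in Appendix \ref{pf4}.

\subsection{General assumptions}

The first assumption collects the hypotheses on the data in \cite[Theorem 4.5]{YYZZ}.

\begin{assumption}[\textbf{Basic setting}]\label{basic}
The sets $X,Y$ are nonempty, compact and convex. The functions $F,f,g$ are $C^1$ near $X\times Y$, with Lipschitz derivatives on $X\times Y$. For each $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex on $Y$.
\end{assumption}

Acceleration requires one of two qualitative properties.

\begin{definition}
The data are \emph{tame} if $X$, $Y$ and the restrictions of $F,f,g$ to $X\times Y$ are definable in one o-minimal expansion of the real field. They are \emph{smooth} if $X,Y$ are semialgebraic and $F,f,g$ are $C^\infty$ near $X\times Y$.
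\end{definition}

Tame data include everything built by finitely many operations from semialgebraic functions, analytic functions on compact boxes, $\exp$ and $\log$ \cite{DM}. Examples are the least squares, logistic, Huber and squared hinge losses. Smooth data need not satisfy any Kurdyka--\L ojasiewicz (KL) inequality.

The next assumption is used only for feasibility. It holds for large $r$ if Slater's condition holds at $x^0$.

\begin{assumption}[\textbf{One LL multiplier}]\label{mult}
At a given $x^0\in X$, the LL problem has a solution $y^\star$ with a multiplier $z^\star$ satisfying $\|z^\star\|\le r/2$.
\end{assumption}

\subsection{Convergence results}

The analysis rests on the following notion. Fix a closed ball $\mathbb B\subset\R^N$ of radius $R_0\ge1$.

\begin{definition}\label{reg}
A level $s\in\R$ is \emph{$(\Delta,\Lambda)$-regular} for $\varphi_a$ if the slab $S=\{u\in\mathbb B:|\varphi_a(u)-s|\le\Delta\}$ carries a map $V:S\to\R^N$ such that, for all $u,u'\in S$,
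\[
\ip{\nabla\varphi_a(u)}{V(u)}\ge\Delta,\qquad\|V(u)\|\le\Lambda\sqrt{\Delta/\eta},\qquad\|V(u)-V(u')\|\le\Lambda(\|u-u'\|+\eta).
\]
\end{definition}

For an $\eta$-strongly convex function with minimizer $u^*$, the field $V(u)=u-u^*$ has these properties, with $\Lambda=3$, at the level $2\Delta$ above the minimum. We will show that an epoch started at a regular level either stops or lowers the objective by at least $\Delta/(480\Lambda^2)$.

The next proposition says that most levels of a randomly tilted definable function are regular. It involves a number $B(\varphi)\ge1$, defined in Appendix \ref{tools}, which counts connected components of certain sets built from $\varphi$.

\begin{proposition}\label{sard}
There is $C_1\ge1$, depending only on $N$ and $R_0$, with the following property. Let $\varphi:\R^N\to\R$ be definable and $C^1$. Let $\eta\in(0,1/12]$, $\pi\in(0,1)$ and $\Delta\ge\eta^2$, and set
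\[
\Lambda=C_1B(\varphi)\log(1/\eta)/\pi .
\]
Draw $a$ uniformly from $\eta\,\mathcal C$. With probability at least $1-\pi$, the levels that are not $(\Delta,\Lambda)$-regular for $\varphi_a$ are covered by $B(\varphi)$ intervals of length at most $\Lambda^2\Delta$.
\end{proposition}

Applying this at logarithmically many scales $\Delta$ gives our main result.

\begin{theorem}\label{main}
Let Assumption \ref{basic} hold. For all $w^0\in W$, $c\ge1$ and $\epsilon\in(0,1]$, Algorithm \ref{alg} stops and returns $w\in W$ with
\[
R_c(w)\le\epsilon,\qquad\psi_c(w)\le\psi_c(w^0)+C\epsilon .
\]
Its number $\mathcal K$ of oracle calls satisfies the following bounds.
\begin{enumerate}[(a)]
\item In every run, $\mathcal K\le C\,c\,(1+\psi_c(w^0)-\underline F)\,\epsilon^{-2}\log^2(2c/\epsilon)$.
\item If the data are tame, then $\mathbb E\,\mathcal K\le C\sqrt{c/\epsilon}\,\log^{11}(2c/\epsilon)$.
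\item If the data are smooth, then $\mathbb E\,\mathcal K\le C_\delta\,(c/\epsilon)^{1/2+\delta}$ for every $\delta>0$.
\end{enumerate}
The constants depend on the problem, but not on $w^0$, $c$ or $\epsilon$.
\end{theorem}

Since $\psi_c$ barely increases, feasibility only requires a good starting point.

\begin{lemma}\label{warm}
Under Assumptions \ref{basic} and \ref{mult}, a point $w^0\in W$ with $\G(w^0)\le1/c$ can be computed in $O(\sqrt c\,\log(2c))$ oracle calls.
\end{lemma}

With this start, the output of Algorithm \ref{alg} satisfies $\G(w)=O(1/c)$. Taking $c=1/\epsilon$ gives Table \ref{tab}. Increasing the penalty in stages gives the counterpart of \eqref{old}.

\begin{theorem}\label{rates}
Let Assumptions \ref{basic} and \ref{mult} hold, and let $\rho\in[0,2)$. At stage $i=1,2,\dots$, apply Lemma \ref{warm} and then Algorithm \ref{alg}, with $c=2^{\rho i}$ and $\epsilon=2^{-(2-\rho)i}$. Let $w^K$ and $c_K$ be the output and the penalty of the last stage completed within $K$ oracle calls. If the data are tame, then almost surely
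\[
R_{c_K}(w^K)=\tO\Big(\frac1{K^{2-\rho}}\Big),\qquad 0\le\G(w^K)=O\Big(\frac1{c_K}\Big)=\tO\Big(\frac1{K^{\rho}}\Big).
\]
If the data are smooth, the same bounds hold with $K^{o(1)}$ in place of the logarithmic factors.
\end{theorem}

\begin{remark}
Part (a) of Theorem \ref{main} is the usual descent bound; the new content is in parts (b) and (c). For a fixed penalty and tame data, the rate $K^{-1/2}$ of \cite[Theorem 4.4]{YYZZ} becomes $\tO(K^{-2})$. The criteria of \cite{LM,SHWL} differ from ours, since they use unregularized LL gaps. If the stricter accuracy $\G=O(\epsilon^2)$ is wanted, taking $c=\epsilon^{-2}$ in part (b) costs $\tO(\epsilon^{-3/2})$ calls.
\end{remark}

\section{Extension to minimax lower-level problems}\label{sec5}

Suppose now that $F$ depends on $(x,y,z)$, and that $(y,z)$ must be a saddle point of $f(x,\cdot,\cdot)$ on $Y\times Z$. The corresponding gap function \cite[Section 5]{YYZZ} is $\G^{\rm saddle}=\max_{\xi\in\Xi}Q(\cdot,\xi)$, where $W=X\times Y\times Z$, $\Xi=Y\times Z$ and
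\[
Q(w,\xi)=f(x,y,\lambda)-\frac{\|\lambda-z\|^2}{2\gamma_2}-f(x,\theta,z)-\frac{\|\theta-y\|^2}{2\gamma_1}.
\]
Tame and smooth data are defined as before, now including $Z$.

\begin{corollary}\label{minimax}
Let $X,Y,Z$ be nonempty, compact and convex. Let $F,f$ be $C^1$ near $W$ with Lipschitz gradients on $W$, and let $f$ be convex in $y$ and concave in $z$. Then Theorem \ref{main}, Lemma \ref{warm} and Theorem \ref{rates} hold for $\G^{\rm saddle}$, without Assumption \ref{mult}.
\end{corollary}

The proof is in Appendix \ref{pf56}.

\section{A synthetic example}\label{sec6}

A sharper analysis of BiC-GAFFA could not give our rates. For an integer $q\ge2$, consider
\begin{equation}\label{ex}
X=Y=[0,1],\qquad F=\frac{x^{q+1}}{q+1}-y,\qquad f=\frac{y^{q+1}}{q+1},\qquad g\equiv-1 .
\end{equation}
These data are both tame and smooth, and they satisfy Assumptions \ref{basic} and \ref{mult}.

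\begin{proposition}\label{lower}
Run BiC-GAFFA on \eqref{ex} with $c_k=c_0(k+1)^\rho$, $\rho\in[0,1)$, $x^0>0$, and step sizes satisfying $\alpha_k(x^0)^{q-1}\le c_0/2$. Then
\[
R_{c_k}(w^{k+1})=\Omega\big(k^{-(1-\rho)\frac q{q-1}}\big),\qquad
\max\{R_{c_k}(w^{k+1}),\G(w^{k+1})\}=\Omega\big(k^{-\frac q{2(q-1)}}\big).
\]
\end{proposition}

Thus BiC-GAFFA needs $\Omega(\epsilon^{-2+2/q})$ iterations on \eqref{ex}, while Algorithm \ref{alg} needs $\tO(\epsilon^{-1})$ calls for every $q$. The proof is in Appendix \ref{pf56}.

\section{Discussion and conclusion}

For tame or smooth data, momentum finds stationary points of the penalized gap function at essentially the convex rate. The balanced rate for stationarity and feasibility improves from $K^{-1/4}$ to $K^{-1+o(1)}$.

\textbf{Limitations and future work.} The constants in Theorem \ref{main}(b) and (c) depend on the dimension and on the geometry of the instance, and they may be very large. These bounds describe the convergence of a cheap iteration. We do not claim that they are optimal among all algorithms; in fixed dimension, for example, one could interpolate smooth data and solve the resulting polynomial problem. Unlike BiC-GAFFA, our method uses function values, randomization and inner loops of logarithmic length. A deterministic single-loop version is open, and we have not tested the method numerically.

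\appendix
\section{Appendix}

Section \ref{related} discusses related work. Section \ref{pf23} contains the proofs for Sections \ref{sec2} and \ref{sec3}, Section \ref{pf4} those for Section \ref{sec4}, and Section \ref{pf56} those for Sections \ref{sec5} and \ref{sec6}.

\subsection{Additional related work}\label{related}

\textbf{Penalty methods for BiO.} The gap function of \cite{YYZZ} follows the proximal Lagrangian value function of \cite{LVHBA}. Starting a penalty method from an approximate LL solution, as we do, is the practice of \cite{LM,SHWL}. The limits of approximate stationary points of $\psi_c$ are studied in \cite{BZZ}, which proves C-stationarity under constraint qualifications.

\textbf{Acceleration without convexity.} Line searches along the momentum direction appear in \cite{NGGD}, and our bisection is a variant of the one in \cite{HSS}. Those methods accelerate under convexity or quasar-convexity, where the field $u-u^*$ is available. Under a Lipschitz Hessian, momentum gives dimension-free complexity $\tO(\epsilon^{-7/4})$ \cite{CDHS,LiLin}. However, $\G$ need not be twice differentiable, even for polynomial data. A Polyak--\L ojasiewicz inequality alone does not permit dimension-free acceleration \cite{YFL}. Our use of the Moreau envelope for a weakly convex function follows \cite{DD}.

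\textbf{Tame geometry.} The KL inequality \cite{Kur} gives finite length for gradient sequences \cite{Josz}, and it has recently been applied to quadratic penalty methods \cite{XLP}. Generic tilts make semialgebraic problems nondegenerate \cite{DIL}. Two ideas that we use come from \cite{Kur} and from Yomdin's quantitative Morse--Sard theory \cite{YC}: differentiating along a definable selection, and reducing smooth functions to polynomials. We combine them with the Lipschitz selection theorem of \cite{FS}. To our knowledge, Proposition \ref{sard} and its use for acceleration are new.

\subsection{Proofs in Sections \ref{sec2} and \ref{sec3}}\label{pf23}

\subsubsection{Proof of Lemma \ref{envlem}}

The function $\Pi_u$ is strongly convex--strongly concave on a product of compact convex sets, so it has a unique saddle point. The point $w_u$ minimizes the $\frac12$-strongly convex function
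\[
w\mapsto\frac1{4L}\max_\xi P(w,\xi)+\frac12\|w-u\|^2
\]
over $W$. Danskin's theorem gives $\nabla\varphi(u)=u-w_u$. Adding the quadratic growth inequalities at $w_u$ and $w_{u'}$ yields $\ip{u-u'}{w_u-w_{u'}}\ge\frac12\|w_u-w_{u'}\|^2$. This is equivalent to $\|(u-w_u)-(u'-w_{u'})\|\le\|u-u'\|$. \qed

\subsubsection{Proof of Lemma \ref{oracle}}

The operator $\mathcal T_u$ is $\mu$-strongly monotone and $5L$-Lipschitz. Hence \eqref{inner} is a contraction with factor $(1-\mu^2/(25L^2))^{1/2}$ and fixed point $(w_u,\xi_u)$.

Suppose that the last two iterates, $(w',\xi')$ and $(\hat w,\hat\xi)$, are within distance $e$ of this point. The constants below do not depend on $c$ or $u$. On $W\times\Xi$, the function $\Pi_u$ is $O(1+\|u\|)$-Lipschitz, so both errors in \eqref{or1} are $O((1+\|u\|)e)$. Since $\phi_c$ is $O(1)$-Lipschitz and $\phi_c(w_u)\le4L\varphi(u)$, we also have $\phi_c(\hat w)\le4L\varphi(u)+O(e)$.

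The last projection shows that
\[
\nu:=(w'-\hat w)/\beta-\nabla_wP(w',\xi')-4L(w'-u)\in\mathcal N_W(\hat w).
\]
By strong concavity, $\xi^*$ is $(L/\mu)$-Lipschitz. Moreover $\xi_u=\xi^*(w_u)$. Hence $\nabla\phi_c(\hat w)=\nabla_wP(w',\xi')+O(e)$, and
\[
R_c(\hat w)/c\le\|\nabla\phi_c(\hat w)+\nu\|\le4L\|u-\hat w\|+O(e).
\]
It therefore suffices to make $e$ a small constant multiple of $\zeta/(1+\|u\|)$. \qed

\subsection{Proofs in Section \ref{sec4}}\label{pf4}

\subsubsection{Auxiliary results}\label{tools}

We use the following case of the finiteness principle.

\begin{theorem}[{Fefferman and Shvartsman \cite[Theorem 1.1]{FS}}]\label{FSthm}
There is $\Gamma_N\ge1$, depending only on $N$, with the following property. Let $(S,\varrho)$ be a metric space, and assign to each $u\in S$ a nonempty compact convex set $K(u)\subset\R^N$. Suppose that on every subset of $S$ with at most $2^N$ points, $K$ has a $\kappa$-Lipschitz selection. Then $K$ has a $\Gamma_N\kappa$-Lipschitz selection on $S$.
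\end{theorem}

We also use standard facts about o-minimal structures \cite[Chapters 3, 4, 6 and 7]{vdD}. A set described by a first-order formula in $+,\cdot,<$, a definable function $\varphi$ and real parameters is definable. Definable sets have boundaries of measure zero, and definable functions are differentiable almost everywhere. Derivatives are described by first-order formulas.

\emph{Definable choice} selects a point from each nonempty member of a definable family. In a subset of $\R$, it takes the least element if there is one, and otherwise a canonical point of the first interval. In higher dimensions it proceeds coordinate by coordinate. The formula for the selection thus depends only on the formula for the family.

The proof of Proposition \ref{sard} counts components of the set of bad pairs $(b,s)$ in Step 1 and of the sets $\Omega^\pm$ in Step 2. These sets are described by finitely many formulas that depend only on $N$. We define $B(\varphi)\ge1$ as the largest number of connected components in which one of them meets a line parallel to a coordinate axis, \emph{over all values of the real parameters in the formulas}.

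\begin{lemma}\label{count}
\begin{enumerate}[(i)]
\item If $\varphi$ ranges over a definable family, then $B(\varphi)$ is bounded.
\item Let $W,\Xi$ be semialgebraic. Let $\varphi$ be given by \eqref{env} with a polynomial $P$ of degree at most $\mathsf d$, where $\mathsf d\ge2$. Then $B(\varphi)\le\mathsf d^{\,\nu_0}$, where $\nu_0$ depends only on $W$ and $\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the uniform finiteness theorem \cite[Chapter 3]{vdD}.

For (ii), substitute \eqref{env} for $\varphi$ in each formula, and fix the parameters and the line. The result is a formula over the real field with one free variable. Its numbers of variables and of polynomials do not depend on $P$, and its degrees are $O(\mathsf d)$. For $k_1$ polynomials of degree at most $k_2$ in $k_3$ variables, there is a sign-invariant cylindrical decomposition with at most $(2k_1k_2)^{2^{O(k_3)}}$ cells \cite[Chapter 11]{BPR}. The set in question is a union of cells of the induced decomposition of the line.
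\end{proof}

\subsubsection{Proof of Proposition \ref{sard}}

Write $B=B(\varphi)$, $J=2^N$, $\ell=\sqrt{\Delta/\eta}\ge\eta$, and $a=\eta b$ with $b\in\mathcal C$. Put
\[
A=C_2B\log(1/\eta)/\pi\ge1,\qquad\Lambda=10\,\Gamma_NA,
\]
where $C_2=C_2(N,R_0)$ is fixed in Step 2.

\medskip\noindent\emph{Step 1: reduction to finitely many points.}
Call $(b,s)$ \emph{bad} if its slab $S$ contains points $u_1,\dots,u_J$, not necessarily distinct, for which no vectors $V_1,\dots,V_J$ satisfy
\begin{equation}\label{sys}
\ip{\nabla\varphi_a(u_i)}{V_i}\ge\Delta,\qquad\|V_i\|\le10A\ell,\qquad\|V_i-V_j\|\le10A\varrho_{ij}\qquad\text{for all }i,j.
\end{equation}
Here $\varrho_{ij}=\|u_i-u_j\|+\eta$. Badness is a first-order condition.

Suppose that $(b,s)$ is not bad. Give distinct points $u,u'\in S$ the distance $\|u-u'\|+\eta$, and let
\[
K(u)=\{V\in\R^N:\ip{\nabla\varphi_a(u)}V\ge\Delta,\ \|V\|\le10A\ell\}.
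\]
These sets are nonempty, compact and convex. Theorem \ref{FSthm} applies with $\kappa=10A$ and shows that $s$ is $(\Delta,\Lambda)$-regular.

For each $b$, the bad levels form at most $B$ intervals. Let $\mathcal E$ be the set of $b\in\mathcal C$ for which they contain an open interval of length $2A^2\Delta$. Since $2A^2\le\Lambda^2$, it suffices to prove that ${\rm vol}\,\mathcal E\le\pi\,{\rm vol}\,\mathcal C$. Suppose not.

By definable choice there is a function $s(b)$ such that $(b,s(b)+2A^2\Delta t)$ is bad for all $(b,t)\in\Omega:=\mathcal E\times(0,1)$. A second choice gives witnesses $u_1(b,t),\dots,u_J(b,t)$. Because they lie in the slab,
\begin{equation}\label{id}
\varphi(u_i)+\eta\ip b{u_i}=s(b)+\Delta\big(2A^2t+e_i(b,t)\big),\qquad|e_i|\le1 .
\end{equation}
Set $u^*(b)=\nabla s(b)/\eta$ where this gradient exists, and $u^*(b)=0$ elsewhere.

\medskip\noindent\emph{Step 2: a point where the witnesses move slowly.}
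Consider the following pairs of a scalar function $\chi$ on $\Omega$ and a coordinate derivative $\partial$:
\begin{itemize}
\item $\chi$ is $e_i$, a coordinate of $u_i$, or a coordinate of $u_i-u_j$, and $\partial$ is arbitrary;
\item $\chi$ is a coordinate of $u_i-u^*$, and $\partial=\partial_t$.
\end{itemize}
On each line in the direction of $\partial$, the values of $\chi$ lie in an interval of length $4R_0$. In the second case this holds because $u^*$ does not depend on $t$.

Let $\Omega^\pm$ be the set of interior points of $\Omega$ where $\chi$ is differentiable and $\pm\partial\chi>0$. Each such line meets each of $\Omega^+$ and $\Omega^-$ in at most $B$ intervals, and $\chi$ is monotone on each interval. The integral of $1/\min\{1,\eta+|\cdot|\}$ over an interval of length $4R_0$ is at most $4R_0+2\log(1/\eta)$. Changing variables, we get for almost every line
\[
\int_{\Omega\cap\text{line}}\frac{|\partial\chi|}{\min\{1,\eta+|\chi|\}}\le2B\big(4R_0+2\log(1/\eta)\big).
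\]

Integrate over the lines and sum over all pairs $(\chi,\partial)$. The total is $O(B\log(1/\eta))$, with a constant depending only on $N$ and $R_0$, whereas ${\rm vol}\,\Omega>\pi\,{\rm vol}\,\mathcal C$. Hence there is an interior point $(b,t)$ where $s$ and all $u_i,e_i$ are differentiable and all the integrands are $O(B\log(1/\eta)/\pi)$.

At this point write $\dot u_i=\partial_tu_i$, and let $M_i$ be the Jacobian of $u_i$ with respect to $b$. For a suitable $C_2$,
\begin{equation}\label{slow}
\begin{gathered}
|\partial_te_i|,\ \|\nabla_be_i\|,\ \|\dot u_i\|,\ \|M_i\|\le A,\qquad\|\dot u_i\|\le A(\eta+\|u_i-u^*\|),\\
\|\dot u_i-\dot u_j\|,\ \|M_i-M_j\|\le A\varrho_{ij}.
\end{gathered}
\end{equation}
This choice is not circular, because $B$ does not depend on the parameter $A$.

\medskip\noindent\emph{Step 3: the velocities solve \eqref{sys}.}
Let $G_i=\nabla\varphi_a(u_i)$ and $q_i=(u^*-u_i)/\ell$. Differentiating \eqref{id} in $t$ and in $b$ gives
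\begin{equation}\label{der}
\ip{G_i}{\dot u_i}=\Delta(2A^2+\partial_te_i),\qquad M_i^{\rm T}G_i=\eta\ell q_i+\Delta\nabla_be_i .
\end{equation}
If $\ell\ge1$, then $V_i=\dot u_i$ solves \eqref{sys}, by \eqref{slow} and \eqref{der}. If $\ell<1$, set $\omega(q)=1/(1+\|q\|^2)$ and
\[
V_i=2\,\omega(q_i)\,(\dot u_i+\ell M_iq_i).
\]
We check the three conditions in turn.

First, using $\eta\ell^2=\Delta$, $\ell<1$ and $A\|q_i\|\le(A^2+\|q_i\|^2)/2$,
\[
\ip{G_i}{\dot u_i+\ell M_iq_i}\ge\Delta\big(2A^2-A+\|q_i\|^2-A\|q_i\|\big)\ge\frac\Delta2(1+\|q_i\|^2).
\]
Thus $\ip{G_i}{V_i}\ge\Delta$.

Second, $\eta\le\ell$ gives $\|\dot u_i\|\le A\ell(1+\|q_i\|)$. Hence $\|V_i\|\le2A\ell\,\omega(q_i)(1+2\|q_i\|)\le4A\ell$.

Third, if $\varrho_{ij}\ge\ell$, then $\|V_i-V_j\|\le8A\ell\le8A\varrho_{ij}$. Otherwise $\|q_i-q_j\|\le\varrho_{ij}/\ell<1$. We have the elementary bound $\|\nabla\omega(q)\|(2+\|q\|)\le2$, and $1+\|q_i\|\le2+\|q\|$ for $q$ on the segment $[q_i,q_j]$. Therefore
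\[
|\omega(q_i)-\omega(q_j)|\,(1+\|q_i\|)\le2\varrho_{ij}/\ell .
\]
The map $q\mapsto\omega(q)q$ is $1$-Lipschitz and bounded by $1/2$. It follows that
\begin{align*}
\tfrac12\|V_i-V_j\|&\le|\omega(q_i)-\omega(q_j)|\,\|\dot u_i\|+\|\dot u_i-\dot u_j\|+\ell\|M_i\|\,\|q_i-q_j\|+\tfrac\ell2\|M_i-M_j\|\\
&\le\big(2+1+1+\tfrac12\big)A\varrho_{ij}.
\end{align*}

So \eqref{sys} has a solution in every case. This contradicts the choice of the witnesses. \qed

\subsubsection{Sufficient descent over an epoch}

Call $\varphi':\R^N\to\R$ a \emph{model} if $\nabla\varphi'$ is $1$-Lipschitz and, for all $u$,
\[
|\hat\varphi(u)-\varphi'(u)|\le\zeta,\qquad\|u-\hat w(u)-\nabla\varphi'(u)\|\le\zeta .
\]
By Lemmas \ref{envlem} and \ref{oracle}, $\varphi$ itself is a model. A different one will be used for smooth data.

\begin{lemma}\label{step}
Every step satisfies $\hat\varphi_a(\bar u_k)\le\hat\varphi_a(u_k)$. If step $k$ does not stop, put $\delta_k=\hat\varphi_a(u_k)-\hat\varphi_a(u_{k+1})$. Then
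\[
\hat\varphi_a(u_{k+1})\le\hat\varphi_a(\bar u_k),\qquad\delta_k\ge\frac{\|d_k\|^2}4>\frac{\eta^2}4,\qquad\|v_{k+1}\|^2\le30\sum_{i=0}^k\delta_i .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{inv} and $\sigma\le0$. Suppose that $\|d_k\|>\eta$. Smoothness and $\zeta\le\eta^2/12$ give
\[
\hat\varphi_a(\bar u_k)-\hat\varphi_a(\bar u_k-d_k)\ge\tfrac12\|d_k\|^2-\zeta\|d_k\|-2\zeta\ge\tfrac14\|d_k\|^2 .
\]
This proves the next two claims. Since $u_k+v_k$ is also a candidate for $u_{k+1}$, we have $\delta_k\ge-\sigma$.

The final bisection interval has length $\varpi\in(\eta/2,\eta]$. By \eqref{inv} and smoothness,
\[
\sigma\varpi\le h(\tau')-h(\tau)\le\varpi\ip{d_k}{v_k}+\varpi\zeta\|v_k\|+\tfrac12\varpi^2\|v_k\|^2+2\zeta .
\]
Now use $2\zeta\|v_k\|\le\eta\|v_k\|^2+\eta^7$ and $8\eta^3+\eta^7\le\eta^2\le4\delta_k$. We obtain
\[
-2\ip{d_k}{v_k}\le-2\sigma+2\eta\|v_k\|^2+\eta^2\le6\delta_k+2\eta\|v_k\|^2 .
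\]
Hence $\|v_{k+1}\|^2\le(1+2\eta)\|v_k\|^2+10\delta_k$. The last claim follows from $v_0=0$ and $(1+2\eta)^T\le\exp(2\sqrt\eta+2\eta)\le3$.
\end{proof}

We can now fix the ball $\mathbb B$. Since $\phi_c\ge0$,
\[
\varphi(u)\ge\tfrac12{\rm dist}(u,W)^2,\qquad\varphi(w^0)\le\phi_c(w^0)/(4L)=O(1),
\]
uniformly in $c\ge1$ and $w^0\in W$. By Lemma \ref{step}, \eqref{or1} and $\|a\|\le\eta$, every $u\in\{u_k,\bar u_k\}$ satisfies
\begin{equation}\label{sub}
\varphi(u)\le\varphi(w^0)+\eta\|u-w^0\|+\zeta .
\end{equation}
So all these points lie in a ball $\mathbb B$ centered at $w^0$, whose radius $R_0\ge1$ does not depend on $w^0,c,\epsilon$ or $a$. The total decrease of $\hat\varphi_a$ in one trial is then at most
\begin{equation}\label{Dbar}
\bar D:=\frac{\phi_c(w^0)}{4L}+(R_0+1)\eta=O(1).
\end{equation}

\begin{lemma}\label{epoch}
Let $\varphi'$ be a model and let $\Lambda\ge1$. Suppose that an epoch starts at the level $s=\hat\varphi_a(u_0)$ and is completed, with decrease $D=\sum_{k<T}\delta_k$. If $\Delta>480\Lambda^2D$, then $s$ is not $(\Delta,\Lambda)$-regular for $\varphi'_a$.
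\end{lemma}

\begin{proof}
Suppose that a field $V$ as in Definition \ref{reg} exists. By Lemma \ref{step}, $|\varphi'_a(\bar u_k)-s|\le D+\zeta\le2D\le\Delta$. Thus $V_k:=V(\bar u_k)$ is defined for every $k<T$.

Let $\bar v=\max_{k\le T}\|v_k\|$. Then $\bar v\ge\|d_0\|>\eta$, $\bar v^2\le30D$ and $\|d_k\|\le2\bar v$. Either choice of $u_{k+1}$ is within $2\bar v$ of $\bar u_k$. Hence $\|\bar u_{k+1}-\bar u_k\|\le3\bar v$, and so $\|V_{k+1}-V_k\|\le4\Lambda\bar v$.

Put $\ell=\sqrt{\Delta/\eta}$. Since $d_k=v_k-v_{k+1}$ and $v_0=0$, summation by parts gives
\begin{align*}
T(\Delta-\zeta\Lambda\ell)\le\sum_{k=0}^{T-1}\ip{d_k}{V_k}
&=-\ip{v_T}{V_{T-1}}+\sum_{k=1}^{T-1}\ip{v_k}{V_k-V_{k-1}}\\
&\le\Lambda\ell\bar v+4T\Lambda\bar v^2 .
\end{align*}
We have $\ell\le T\sqrt\Delta$ and $\zeta\ell\le\bar v\sqrt\Delta$. Dividing by $T$ yields $\Delta\le2\Lambda\bar v\sqrt\Delta+4\Lambda\bar v^2$. This forces $\sqrt\Delta\le4\Lambda\bar v$. Therefore $\Delta\le480\Lambda^2D$, a contradiction.
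\end{proof}

\begin{lemma}\label{epochs}
Let $\varphi'$ be a definable model. The expected number of epochs started by Algorithm \ref{alg} is $O(B(\varphi')^5\log^9(1/\eta))$. The constant does not depend on $\varphi'$, $w^0$, $c$ or $\epsilon$.
\end{lemma}

\begin{proof}
Fix a trial and write $B=B(\varphi')$. The decrease over a completed epoch lies in $[\eta^2/4,\bar D]$. Cover this range by $I=O(\log(1/\eta))$ intervals $[D_i,2D_i)$ with $D_i\ge\eta^2/4$.

Take $\pi=1/(4I)$ in Proposition \ref{sard}, so that $\Lambda=O(B\log^2(1/\eta))$. With probability at least $3/4$, its conclusion holds for $\varphi'$ at all the scales $\Delta_i=960\Lambda^2D_i\ge\eta^2$. Assume that it does.

Consider the completed epochs whose decrease lies in $[D_i,2D_i)$. By Lemma \ref{epoch}, their starting levels are not $(\Delta_i,\Lambda)$-regular. They therefore lie in $B$ intervals of length at most $960\Lambda^4D_i$. These levels are also at least $D_i$ apart, because $\hat\varphi_a$ decreases throughout the trial. So there are at most $961B\Lambda^4$ such epochs. In total, the trial completes at most $M=961IB\Lambda^4$ epochs.

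Let $j_0$ be the least integer with $2^{j_0}>M$. Each trial $j\ge j_0$ that is reached stops with probability at least $3/4$, independently of the earlier trials. The expected number of epochs is thus at most
\[
\sum_{j<j_0}2^j+\sum_{j\ge j_0}2^j4^{-(j-j_0)}\le3\cdot2^{j_0}\le6M.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

\emph{Output.} At termination, $\|\bar u_k-\hat w(\bar u_k)\|\le2\eta$. By \eqref{or2}, $R_c(w)\le4Lc(2\eta+\zeta)\le\epsilon$. By \eqref{or2} and \eqref{sub}, $\phi_c(w)\le\phi_c(w^0)+4L(R_0+2)\eta$. Multiplying by $c$ gives $\psi_c(w)\le\psi_c(w^0)+(R_0+2)\epsilon/3$.

\medskip\noindent\emph{Cost of a step.} All query points lie in a fixed bounded set, since $u_k\in\mathbb B$, $\|v_k\|^2\le30\bar D$ and $\bar u_k-d_k=\hat w(\bar u_k)-a$. A step evaluates $\hat\varphi$ at $O(\log(1/\eta))$ points. By Lemma \ref{oracle}, it costs $O(\log^2(1/\eta))$ oracle calls.

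\medskip\noindent\emph{Part (a).} A completed epoch lowers $\hat\varphi_a$ by at least $T\eta^2/4$. So every trial with $2^j>4\bar D/(T\eta^2)$ stops, and the total number of steps is $O(\bar D/\eta^2+T)$. Substituting \eqref{par} and \eqref{Dbar} gives the claim.

\medskip\noindent\emph{Part (b).} For tame data, the function $(c,u)\mapsto\varphi(u)$ is definable. By Lemma \ref{count}(i), $B(\varphi)$ is bounded uniformly in $c$. Lemma \ref{epochs} with $\varphi'=\varphi$ gives $\mathbb E\,\mathcal K=O(T\log^{11}(1/\eta))$.

\medskip\noindent\emph{Part (c).} Multiply $F$ and $Q$ by a smooth cutoff that equals $1$ near $W\times\Xi$, so that they become $C^\infty$ on the whole space. Expand them in tensor Chebyshev series on a cube containing $W\times\Xi$. The coefficients decay faster than any power of the degree, while the $C^2$ norms of the basis polynomials grow polynomially.

Fix $\delta'>0$. Truncating the series gives a polynomial $P'$ of degree $O(\eta^{-\delta'})$, uniformly in $c\ge1$, such that on $W\times\Xi$
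\[
|P'-P|\le\zeta,\qquad\|\nabla P'-\nabla P\|\le\mu\zeta/2,\qquad\|\nabla^2P'-\nabla^2P\|\le\mu/2 .
\]
Since $\mu\le L$, Lemma \ref{envlem} applies to $P'$. Let $\varphi'$ and $\mathcal T'_u$ be its envelope and its saddle operator. Then $|\varphi'-\varphi|\le\zeta/(4L)\le\zeta/2$.

Let $o$ and $o'$ be the saddle points for $P$ and $P'$ at a given $u$. Strong monotonicity and the two variational inequalities give
\[
\mu\|o'-o\|^2\le\ip{\mathcal T_uo'-\mathcal T_uo}{o'-o}\le\ip{\mathcal T_uo'-\mathcal T'_uo'}{o'-o}\le\tfrac12\mu\zeta\|o'-o\|.
\]
Hence $\|\nabla\varphi'-\nabla\varphi\|\le\zeta/2$. By \eqref{or1}, $\varphi'$ is a semialgebraic model. It appears only in the analysis.

Lemma \ref{count}(ii) gives $B(\varphi')=O(\eta^{-\nu_0\delta'})$. Lemma \ref{epochs} then yields
\[
\mathbb E\,\mathcal K=O\big(\eta^{-1/2-5\nu_0\delta'}\log^{11}(1/\eta)\big).
\]
Take $\delta'=\delta/(6\nu_0)$. \qed

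\subsubsection{Proof of Lemma \ref{warm}}

We omit the argument $x^0$. Fix $y^c\in Y$, let $D_Y>0$ bound the diameter of $Y$, and put $\kappa=r^2/(2D_Y^2)$. For $t\in(0,1]$, let $(y_t,z_t)$ be the saddle point on $Y\times\R^p_+$ of
\[
\LL_t(y,z)=\LL(y,z)+\frac{t\kappa}2\|y-y^c\|^2-\frac t2\|z\|^2 .
\]
We have $\LL_t(y_t,z^\star)\le\LL_t(y^\star,z_t)$ and $\LL(y_t,z^\star)\ge\LL(y^\star,z_t)$. Together these give $\|z_t\|^2\le\kappa D_Y^2+\|z^\star\|^2<r^2$. So $(y_t,z_t)$ is also the saddle point on $Y\times[0,r]^p$.

By convexity and the optimality conditions, for all $\theta\in Y$ and $\lambda\ge0$,
\[
\LL(\theta,z_t)\ge\LL(y_t,z_t)-t\kappa D_Y\|\theta-y_t\|,\qquad\LL(y_t,\lambda)\le\LL(y_t,z_t)+tr\|\lambda-z_t\|.
\]
Inserting these bounds in $Q$ gives $\G(x^0,y_t,z_t)\le\frac{t^2}2(\gamma_1\kappa^2D_Y^2+\gamma_2r^2)$. Choose $t\asymp c^{-1/2}$ so that this is at most $1/(2c)$.

Since $\G$ is Lipschitz on $W$, it remains to approximate $(y_t,z_t)$ to within a distance of order $1/c$. On $Y\times[0,r]^p$, the saddle operator of $\LL_t$ is $O(1)$-Lipschitz and $\Omega(t)$-strongly monotone. For such an operator, the method of \cite{NS} reaches distance $e$ with $O(t^{-1}\log(2/(te)))$ evaluations and projections. \qed

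\subsubsection{Proof of Theorem \ref{rates}}

By Theorem \ref{main} and Lemma \ref{warm}, the output of stage $i$ satisfies $R_c\le2^{-(2-\rho)i}$ and
\[
c\,\G\le\max_{X\times Y}F-\underline F+1+C .
\]
At this stage $c/\epsilon=4^i$. For tame data its expected cost, including the starting point, is therefore $O(2^ii^{11})$.

By Markov's inequality and the Borel--Cantelli lemma, almost surely stage $i$ costs at most $2^ii^{13}$ for all large $i$. If $i$ is the last stage completed within $K$ calls, then $K$ is less than the cost of the first $i+1$ stages. Thus $K=O(2^ii^{13})$, and so $2^{-i}=O(\log^{13}K/K)$. The claimed bounds follow.

For smooth data, the same argument gives $2^{-i}=O(K^{-1/(1+3\delta)})$ almost surely, simultaneously for all rational $\delta>0$. \qed

\subsection{Proofs in Sections \ref{sec5} and \ref{sec6}}\label{pf56}

\subsubsection{Proof of Corollary \ref{minimax}}

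Besides tameness or smoothness, the proof of Theorem \ref{main} used only four facts:
\begin{itemize}
\item $W$ and $\Xi$ are compact and convex;
\item $\nabla F$ and $\nabla Q$ are Lipschitz;
\item $Q$ is $\mu$-strongly concave in $\xi$;
\item $\max_\xi Q(\cdot,\xi)$ is nonnegative, with gradient $\nabla_wQ(w,\xi^*(w))$.
\end{itemize}
The first three hold by hypothesis. Nonnegativity follows by taking $\xi=(y,z)$, and the gradient formula is Danskin's theorem.

For Lemma \ref{warm}, take any $(x^0,y^c,z^c)\in W$. Let $(y_t,z_t)$ be the saddle point on $Y\times Z$ of
\[
f(x^0,y,z)+\tfrac t2\|y-y^c\|^2-\tfrac t2\|z-z^c\|^2 .
\]
The same two inequalities as before give
\[
\G^{\rm saddle}(x^0,y_t,z_t)\le\tfrac{t^2}2\big(\gamma_1{\rm diam}(Y)^2+\gamma_2{\rm diam}(Z)^2\big).
\]
The rest of that proof, and the proof of Theorem \ref{rates}, are unchanged. \qed

\subsubsection{Proof of Proposition \ref{lower}}

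Since $f$ and $g$ do not depend on $x$, BiC-GAFFA updates $x$ by a projected gradient step on $F/c_k$. By induction,
\[
x^{k+1}=x^k(1-t_k),\qquad t_k=\alpha_k(x^k)^{q-1}/c_k\le\tfrac12 .
\]
On $[0,\frac12]$ we have $(1-t)^{1-q}\le1+2^qt$. Hence $(x^{k+1})^{1-q}\le(x^k)^{1-q}+2^q\alpha_k/c_k$, and so $(x^{k})^{1-q}=O(k^{1-\rho})$. The $x$-component of the residual at $w^{k+1}$ is $(x^{k+1})^q$. This proves the first bound.

The gap function is the sum of a nonnegative function of $z$ and
\[
G(y)=f(y)-f(\theta)-\frac{(y-\theta)^2}{2\gamma_1},\qquad\text{where }\theta+\gamma_1\theta^q=y .
\]
Here $y/(1+\gamma_1)\le\theta\le y$. Convexity of $f$ gives $G(y)\ge\gamma_1\theta^{2q}/2=\Omega(y^{2q})$. Also $G'(y)=y^q-\theta^q\le q\gamma_1y^{2q-1}$.

If $R_{c_k}(w)\le1/2$, then the $y$-component of the residual shows that $y=1$ or $c_kG'(y)\ge1/2$. In both cases
\[
\G(w)=\Omega\big(c_k^{-2q/(2q-1)}\big)=\Omega\big(k^{-\rho q/(q-1)}\big).
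\]
Since $\min\{\rho,1-\rho\}\le1/2$, the second bound follows. \qed

\end{document}
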